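# A Proof of Moreau's Cumulant Contrast Theorem by a Single Bessel Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**—Moreau showed that the contrasts behind the ICA, JADE and STOTD algorithms belong to one family, defined with cumulants of any order $R\ge 3$. His theorem concerns orthogonal mixtures of real independent sources, at most one of which has a zero cumulant of order $R$. We give a simpler proof under the same assumptions. Bessel's inequality, applied once to the cumulant tensor of the sources, bounds every member of the family and leaves a remainder that identifies the maximizers. No auxiliary contrast is needed, and no squared cumulant is expanded. The same viewpoint gives short proofs of the link with joint-diagonalization and of the contrast property for combinations of several orders.

**Index Terms**—Bessel's inequality, blind source separation, contrast function, cumulant tensor, joint-diagonalization.

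## I. INTRODUCTION

Many source separation methods first whiten the observations and then maximize a sum of squared cumulants over the orthogonal group. Three classical examples are the independent component analysis (ICA) algorithm of Comon [2], joint approximate diagonalization of eigenmatrices (JADE) by Cardoso and Souloumiac [3], and simultaneous third-order tensor diagonalization (STOTD) by De Lathauwer, De Moor and Vandewalle [4]. Each is justified by showing that its criterion is a *contrast*, so that every global maximizer separates the sources.

Moreau [1, Prop. 1] proved this for a family of criteria of arbitrary order $R\ge3$ that includes all three. The sources are real and independent, and at most one has a zero cumulant of order $R$. His proof evaluates one member of the family in closed form, maximizes that expression, and then transfers the conclusion to the other members. Among later works, [6] and [7] study criteria of orders three and four, and [8] proves the associated identifiability statement at every order. The proof in [1] is the shortest earlier one that we know for the whole family.

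Our purpose is to simplify it. Each criterion is the sum of the squared coefficients of one fixed tensor along an orthonormal system. We add to that system some further tensors, whose coefficients measure how far each source is spread over two different outputs. Bessel's inequality for the enlarged system then gives both the maximum and the maximizers. Apart from this inequality, the proof uses only the defining properties of cumulants.

Section II fixes the model and the notation. Section III states the theorem and compares the proof with earlier ones. Section IV treats joint-diagonalization and mixed orders. The two main proofs are in the Appendices.

## II. PROBLEM FORMULATION

Fix $N\ge2$ and $R\ge3$. After whitening, a stationary mixture of $N$ sources takes the form $\mathbf x=\mathbf V\mathbf a+\mathbf b$. Here $\mathbf V$ is an orthogonal $N\times N$ matrix and $\mathbf b$ is a Gaussian noise independent of the source vector $\mathbf a$. As in [1], all quantities are real, and the sources satisfy two assumptions.

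**A1)** The sources $a_1,\dots,a_N$ are mutually independent, with zero mean, unit variance and finite moments of order $R$.

**A2)** At most one of their order-$R$ cumulants $\kappa_\ell=\operatorname{Cum}[a_\ell,\dots,a_\ell]$ is zero.

The separator is an orthogonal matrix $\mathbf H$, and its output is $\mathbf y=\mathbf H\mathbf x$. The noise does not affect cumulants of order $R\ge3$, so we may write

$$\mathbf y=\mathbf S\mathbf a,\qquad \mathbf S=\mathbf H\mathbf V\ \text{orthogonal}. \tag{1}$$

Separation means that $\mathbf S$ belongs to the set $\mathcal P$ of signed permutation matrices.

We denote by $\mathbf e_1,\dots,\mathbf e_N$ the canonical basis of $\mathbb R^N$. Tensors carry the entrywise inner product, for which

$$\langle \mathbf u_1\otimes\cdots\otimes\mathbf u_R,\ \mathbf v_1\otimes\cdots\otimes\mathbf v_R\rangle=\prod_{k=1}^R\mathbf u_k^T\mathbf v_k. \tag{2}$$

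Cumulants are multilinear, and the cross-cumulants of independent variables vanish. Under A1) we therefore have, for all vectors $\mathbf u_1,\dots,\mathbf u_R$,

$$\operatorname{Cum}[\mathbf u_1^T\mathbf a,\dots,\mathbf u_R^T\mathbf a]=\langle K,\mathbf u_1\otimes\cdots\otimes\mathbf u_R\rangle,\qquad K=\sum_{\ell=1}^N\kappa_\ell\,\mathbf e_\ell^{\otimes R}. \tag{3}$$

## III. THE FAMILY OF CONTRASTS

### A. Recalls

We use the definition adopted in [1], which comes from [2] and [5].

**Definition 1:** A real function $I$ of the vectors (1) is a *contrast* if the following hold for every $\mathbf a$ satisfying A1) and A2) and every orthogonal $\mathbf S$.

- **R1.** $I(\mathbf y)$ is unchanged when components of $\mathbf y$ change sign.
- **R2.** $I(\mathbf S\mathbf a)\le I(\mathbf a)$.
- **R3.** $I(\mathbf S\mathbf a)=I(\mathbf a)$ implies $\mathbf S\in\mathcal P$.

Let $2\le R_1\le R$, $0\le R_2\le R-R_1$ and $R_3=R-R_1-R_2$. Moreau's criteria are

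$$G_R^{R_1,R_2}(\mathbf y)=\sum_{i_1,i_2,j_1,\dots,j_{R_3}}\operatorname{Cum}[\underbrace{y_{i_1},\dots,y_{i_1}}_{R_1},\underbrace{y_{i_2},\dots,y_{i_2}}_{R_2},y_{j_1},\dots,y_{j_{R_3}}]^2, \tag{4}$$

where an index that does not occur in the cumulant is not summed. The ICA, JADE and STOTD criteria are $G_R^{R,0}$, $G_4^{2,0}$ and $G_4^{3,0}$, respectively.

### B. One Inequality for the Whole Family

Only two features of the index set in (4) matter. Call $E\subset\{1,\dots,N\}^R$ *admissible* if it contains every constant tuple $(\ell,\dots,\ell)$ and if $\alpha_1=\alpha_2$ for every $\alpha\in E$. Put

$$G_E(\mathbf y)=\sum_{\alpha\in E}\operatorname{Cum}[y_{\alpha_1},\dots,y_{\alpha_R}]^2. \tag{5}$$

The function (4) is $G_E$ for the set of tuples that are constant on the first $R_1$ positions and constant on the next $R_2$. This set is admissible because $R_1\ge2$. The following statement therefore contains [1, Prop. 1] for all values of $R$, $R_1$ and $R_2$.

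**Proposition 1:** Let $R\ge3$, let $E$ be admissible, and assume A1). For every orthogonal $\mathbf S$,

$$G_E(\mathbf S\mathbf a)+\sum_{\ell=1}^N\kappa_\ell^2\sum_{i\ne j}S_{i\ell}^2S_{j\ell}^2\ \le\ G_E(\mathbf a). \tag{6}$$

If A2) also holds, then $G_E(\mathbf S\mathbf a)=G_E(\mathbf a)$ exactly when $\mathbf S\in\mathcal P$, and $G_E$ is a contrast.

*Proof:* See Appendix A.

### C. Comparison With Earlier Proofs

The argument of [1, App. A] has four stages.

1. It singles out $J_R=G_R^{2,0}$, expands each squared cumulant as a double sum over the sources, and collapses the output sums by orthogonality. The result is $J_R(\mathbf S\mathbf a)=\sum_\ell\kappa_\ell^2\sum_iS_{i\ell}^4$.
2. It bounds the sums of fourth powers.
3. It turns to the case of equality in that bound, leaving the details to the reader.
4. It passes to the other criteria through $G_R^{R_1,R_2}(\mathbf y)\le J_R(\mathbf y)\le J_R(\mathbf a)=G_R^{R_1,R_2}(\mathbf a)$.

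Appendix A replaces stages 1, 2 and 4 by the observation that one list of tensors is orthonormal. Stage 3 reduces to reading the remainder in (6). The gain lies in the derivation: inequality (6) can also be extracted from Moreau's closed form, since $\sum_{i\ne j}S_{i\ell}^2S_{j\ell}^2=1-\sum_iS_{i\ell}^4$.

A second route can be assembled from the literature. Comon's result that the sum of all squared cumulants of order $R$ is orthogonally invariant [2] gives R2. At equality, the symmetry of cumulants shows that the cumulant tensor of $\mathbf y$ is diagonal. A separate identifiability theorem then gives R3; Mesters and Zwiernik prove one by comparing Hessians of polynomials [8, Th. 5.3]. Our proof needs neither the symmetry step nor an identifiability theorem.

Two ideas that we use are classical. Treating the cumulant tensor as a point of a Euclidean space goes back at least to [2] and [3]. Contracting it along a source direction, so as to isolate that source, underlies the eigenmatrices of [3]. What we have not found elsewhere is the use of these contractions and of the terms of the criterion together, in one orthonormal system.

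## IV. LINKS WITH QUADRATIC JOINT-DIAGONALIZATION

### A. Matrices and Tensors

Let $\mathbf h_i^T$ be the $i$th row of $\mathbf H$. For a finite family $\mathcal T=\{L(r)\}$ of tensors of order $R_1$, the joint-diagonalization criterion of [1] is

$$D(\mathbf H,\mathcal T)=\sum_r\sum_{i=1}^N\langle L(r),\mathbf h_i^{\otimes R_1}\rangle^2. \tag{7}$$

It is the sum of the squared diagonal entries of the transformed tensors.

Let $\{O(r)\}$ be any orthonormal basis of the tensors of order $R-R_1$. When $R_1=R$, this basis is the single scalar $1$. Define

$$L_{n_1\cdots n_{R_1}}(r)=\sum_{n_{R_1+1},\dots,n_R}\operatorname{Cum}[x_{n_1},\dots,x_{n_R}]\,O_{n_{R_1+1}\cdots n_R}(r). \tag{8}$$

**Proposition 2 ([1, Prop. 4]):** Let $R\ge3$ and $2\le R_1\le R$, and let $\mathbf x$ be any real random vector with finite moments of order $R$. If $\mathcal T$ is given by (8) and $\mathbf H$ is orthogonal, then

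$$D(\mathbf H,\mathcal T)=G_R^{R_1,0}(\mathbf H\mathbf x).$$

*Proof:* See Appendix B.

Taking $R_1=2$, the canonical basis, or both gives Propositions 2, 5 and 3 of [1], respectively. The case $R=4$, $R_1=2$ is due to [3]. Appendix B expresses without coordinates the change of basis that [1] carries out with indices.

For the model of Section II under A1) and A2), Propositions 1 and 2 show that the maximizers of (7) are exactly the separating matrices.

### B. Cumulants of Mixed Orders

Combinations of orders are considered in [1, Sec. IV-C]. Inequality (6) handles them even when no single order satisfies A2). For orders three and four, the weaker hypothesis below is Assumption 7 of [7].

**Proposition 3:** For $k=1,\dots,m$, let $E_k$ be an admissible set of order $Q_k\ge3$, and let $\gamma_k>0$. Assume A1) for the largest of these orders. Suppose that at most one source has zero cumulants at all the orders $Q_1,\dots,Q_m$. Then $\sum_k\gamma_kG_{E_k}$ satisfies R1–R3 for such sources.

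*Proof:* R1 holds term by term. Multiply the $m$ inequalities (6) by the $\gamma_k$ and add them. This gives (6) for the combined criterion, with $\kappa_\ell^2$ replaced by $\sum_k\gamma_k\kappa_{k,\ell}^2$, where $\kappa_{k,\ell}$ is the order-$Q_k$ cumulant of $a_\ell$. At most one of these weights is zero, so R2 and R3 follow as in Appendix A. ∎

## V. CONCLUSION

For orthogonal mixtures of real independent sources with at most one zero cumulant of order $R\ge3$, all of Moreau's criteria are contrasts because of one Bessel inequality. The terms of the criterion form one part of an orthonormal system, and the products $\kappa_\ell S_{i\ell}S_{j\ell}$ are the coefficients along the other part. The link with joint-diagonalization is Parseval's identity in the same tensor space.

## APPENDIX A
## PROOF OF PROPOSITION 1

Let $\mathbf s_i^T$ be the $i$th row of $\mathbf S$, so that $y_i=\mathbf s_i^T\mathbf a$. Consider the tensors of order $R$

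$$\mathbf s_{\alpha_1}\otimes\cdots\otimes\mathbf s_{\alpha_R}\quad(\alpha\in E),\qquad\qquad \mathbf s_i\otimes\mathbf s_j\otimes\mathbf e_\ell^{\otimes(R-2)}\quad(i\ne j,\ 1\le\ell\le N).$$

Together they form an orthonormal system by (2), since all factors are unit vectors and any two of the tensors have orthogonal factors in some position. Within each list, take a position where the indices differ; the index $\ell$ does occupy a position because $R\ge3$. Between the lists, the first or second position serves, because $\alpha_1=\alpha_2$ while $i\ne j$.

By (3), the coefficients of $K$ along these tensors are $\operatorname{Cum}[y_{\alpha_1},\dots,y_{\alpha_R}]$ and $\kappa_\ell S_{i\ell}S_{j\ell}$, respectively. Bessel's inequality reads

$$G_E(\mathbf y)+\sum_\ell\sum_{i\ne j}(\kappa_\ell S_{i\ell}S_{j\ell})^2\ \le\ \|K\|^2=\sum_\ell\kappa_\ell^2=G_E(\mathbf a),$$

where the last equality holds because $E$ contains the constant tuples. This proves (6) and R2.

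If $G_E(\mathbf y)=G_E(\mathbf a)$, the double sum vanishes. Each column $\ell$ of $\mathbf S$ with $\kappa_\ell\ne0$ then has only one nonzero entry, so it is a signed canonical vector. By A2), this covers all columns except possibly one, and orthogonality forces the same form on that column. Hence $\mathbf S\in\mathcal P$, which is R3.

Finally, R1 holds because sign changes do not alter squared cumulants. If $\mathbf S\in\mathcal P$, the components of $\mathbf y$ are the sources up to order and sign, so $G_E(\mathbf y)=\sum_\ell\kappa_\ell^2=G_E(\mathbf a)$. ∎

## APPENDIX B
## PROOF OF PROPOSITION 2

Let $K_{\mathbf x}$ be the order-$R$ cumulant tensor of $\mathbf x$, and fix $i$. By (8) and multilinearity, the terms with index $i$ in $D(\mathbf H,\mathcal T)$ and in $G_R^{R_1,0}(\mathbf H\mathbf x)$ are the squared coefficients of $K_{\mathbf x}$ along

$$\mathbf h_i^{\otimes R_1}\otimes O(r)\qquad\text{and}\qquad\mathbf h_i^{\otimes R_1}\otimes\mathbf h_{j_1}\otimes\cdots\otimes\mathbf h_{j_{R-R_1}},$$

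respectively. As $r$ and $(j_1,\dots,j_{R-R_1})$ vary, these are two orthonormal bases of the same subspace $\mathbf h_i^{\otimes R_1}\otimes(\mathbb R^N)^{\otimes(R-R_1)}$. By Parseval's identity, both sums equal the squared norm of the projection of $K_{\mathbf x}$ onto that subspace. Summing over $i$ completes the proof. ∎
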